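# Multi-layer Predictor Feedback under Speed-Model Errors: A Sharp log² Law for the Worst-Case Region of Attraction of Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shang and Diagne globally stabilize an ODE driven by the outflux of a transport PDE whose speed depends on a moving-window integral of the ODE state. Their predictor uses the exact speed law and window length. We determine how much of this result survives a small error $\varepsilon$ in these data, for globally Lipschitz speed laws lying between positive bounds. For a linear plant with a stabilizing linear gain, Lipschitz recirculation and smooth friction, exponential stability persists on a ball of radius proportional to $\log^2(1/\varepsilon)$. This order is optimal in the worst case. In an explicit scalar example, every sufficiently small nonzero window error creates a nonzero equilibrium at distance $O(\log^2(1/\varepsilon))$, whichever continuous globally stabilizing nominal law is used. Without recirculation, the sharp worst-case exponent is $k+1$ when the speed depends on an output of relative degree $k$. Finally, for stabilizable linear plants without source terms, releasing the input in short batches enlarges the radius to a power of $1/\varepsilon$.

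## 1 Introduction

### 1.1 State of the art on the robustness of predictor feedback

Predictor feedback evaluates a delay-free control law at the state that the plant will have when the input arrives. It was developed for linear plants by Smith [2], Manitius and Olbrot [3], and Artstein [4]. It was later extended to nonlinear plants [5] and to transport actuators with state-dependent speed [6]. Li, Shang and Diagne [1] treat an actuator with recirculation, friction and flux boundary conditions, whose speed depends on a moving-window integral of the state. With an exact model, their multi-layer predictor gives global asymptotic stability [1, Theorem 9].

For a linear plant with a constant nominal delay, small delay errors preserve global exponential stability [7], even when they vary quickly [8]. Middleton and Miller [9] bound the error that any linear time-invariant controller can tolerate. Errors caused by numerical implementation are studied in [10, 11].

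The closest robustness result is that of Bekiaris-Liberis and Krstic [12], who prove local stability of nonlinear predictors under time- and state-dependent perturbations of a constant delay. To our knowledge, matching bounds on the region of attraction in terms of the model error have not been obtained for a predictor with state-dependent speed.

### 1.2 Contributions

We study the flux-controlled design of [1] when its speed law and window length have error $\varepsilon$. The true speed law is assumed globally Lipschitz.

**(1) A guaranteed radius.** For linear plants and stabilizing linear gains, with all the source terms allowed in [1], the region of attraction contains a ball of radius $c_0\log^2(1/\varepsilon)$. A direct Gronwall estimate gives only $\log(1/\varepsilon)$. The improvement comes from comparing the actuator contents at equal positions and the window integrals at equal times. For globally Lipschitz nonlinear plants and feedback laws with an exponentially input-to-state stable nominal loop, we obtain the exponent $3/2$, which we do not show to be sharp.

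**(2) Matching examples.** For a scalar linear plant, no continuous globally stabilizing nominal law gives a radius of larger order than $\log^2(1/\varepsilon)$. Thus the global conclusion of [1] can fail under arbitrarily small window errors, in contrast with [7, 8]. Without recirculation, relative degree $k$ improves the guaranteed exponent to $k+1$. Examples with a monotone speed law show that this is also sharp.

**(3) An exponentially larger radius without exact compensation.** For stabilizable linear plants without source terms, a batch controller using the same inexact predictor attains a radius of order $\varepsilon^{-\beta}$ for some $\beta>0$. The logarithmic limit in our examples therefore comes from the design and can be avoided on the same plants.

Section 2 states the two bounds and proves the guarantee. Section 3 constructs the equilibria, Section 4 treats batch release, and Section 5 concludes. The lemmas are proved in the appendices.

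## 2 Mixed PDE-ODE system with an inexact speed model

### 2.1 Problem statement and main results

The system of [1, Section 3] is

$$\dot X=f(X,q),\qquad q(t)=\Lambda(t)u(0,t),\tag{1}$$

$$\partial_tu=\Lambda(t)\partial_xu+g(x,u(0,t))+c(x)u,\qquad \Lambda(t)u(D,t)=U(t),\tag{2}$$

$$\Lambda(t)=\lambda(R(t)),\qquad R(t)=\int_{t-\tau}^tX(\theta)\,d\theta,\tag{3}$$

with $X\in\mathbb R^n$ and $x\in[0,D]$.

**Assumption 1.** The speed law $\lambda$ is $C^1$ and globally Lipschitz, and $0<\underline\lambda\le\lambda\le\bar\lambda$.

**Assumption 2.** The functions $c$ and $g$ are $C^1$, $g(x,0)=0$, and $g$ is uniformly Lipschitz in its second argument.

**Assumption 3.** The plant $f$ and the nominal law $\kappa$ are globally Lipschitz and vanish at the origin. For some $M_0,\gamma_0>0$, the solutions of $\dot X=f(X,\kappa(X)+\omega)$ satisfy

$$|X(t)|\le M_0e^{-\gamma_0t}|X(0)|+M_0\sup_{[0,t]}|\omega|.$$

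Assumption 3 holds if $f=AX+Bq$, $\kappa=KX$ and $A+BK$ is Hurwitz.

The controller measures $X$ and $u$ and knows $f,g,c,D$. In place of $(\lambda,\tau)$ it uses a model $(\hat\lambda,\hat\tau)$, with $\hat\lambda\in C^1$ and

$$\varepsilon:=\sup|\hat\lambda-\lambda|+|\hat\tau-\tau|\le\tfrac12\min\{1,\underline\lambda,\tau\}.$$

Put $\hat\mu(y)=1/\hat\lambda(p_3(y))$. At time $t$, the predictor of [1] computed with this model is

$$p_1(x)=X(t)+\int_0^x\hat\mu\,f(p_1,p_2/\hat\mu)\,dy,\tag{4}$$

$$p_2(x)=E(x,0)u(x,t)+\int_0^xE(x,y)\hat\mu(y)g(x-y,p_2(y))\,dy,\tag{5}$$

$$p_3(x)=\int_{\sigma(x)-\hat\tau}^{\sigma(x)}\hat X(\theta)\,d\theta,\qquad \sigma(x)=t+\int_0^x\hat\mu\,dy.\tag{6}$$

Here $E(x,y)=\exp\int_y^xc(x-z)\hat\mu(z)\,dz$. The function $\hat X$ equals $X$ up to time $t$, and $\hat X(\sigma(y))=p_1(y)$ afterwards. The control law [1, (43)] reads

$$U(t)=\frac{\hat\mu(D)\kappa(p_1(D))-\int_0^DE(D,y)\hat\mu(y)g(D-y,p_2(y))\,dy}{\hat\mu(0)E(D,0)}.\tag{7}$$

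This is the only input for which the model predicts $q=\kappa(X)$ on arrival.

The initial data are a continuous history on $[-2\tau,0]$, which leaves room for $\hat\tau>\tau$, and a bounded Borel function $u(\cdot,0)$. We solve (2) along characteristics and impose the boundary condition for $t>0$, so no compatibility condition is needed. Write

$$N(t)=\sup_{[t-2\tau,t]}|X|+\sup_{[0,D]}|u(\cdot,t)|,\qquad \bar T=D/\underline\lambda.$$

**Theorem 1 (Guaranteed radius).** *Let Assumptions 1–3 hold, and let $\alpha$ be given by any of the following cases that applies.*

*(i) $\alpha=2$, if $f=AX+Bq$.*

*(ii) $\alpha=k+1$, if $f=AX+Bq$, $g=0$ and $\lambda(R)=\ell(HR)$, where $\ell$ is globally Lipschitz, $k\ge1$, and the matrix $H$ satisfies $HA^jB=0$ for $0\le j<k-1$.*

*(iii) $\alpha=3/2$, with no further assumption.*

*There are $c_0,\varepsilon_0,M,\gamma>0$ such that, for every model with $0<\varepsilon\le\varepsilon_0$, the closed loop (1)–(7) satisfies*

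$$N(0)\le c_0\log^\alpha(1/\varepsilon)\quad\Longrightarrow\quad N(t)\le Me^{-\gamma t}N(0)\ \text{ for all }t\ge0.$$

**Theorem 2 (Sharpness).** *Let $g=c=0$.*

*(a) Take $\dot X=X+q$, $D=4$, $\tau=5$ and $\hat\lambda(R)=\lambda(R)=2+\sin R$. There are $C,\varepsilon_0>0$ with the following property. Let $\kappa$ be any continuous law that makes the origin globally asymptotically stable for $\dot X=X+\kappa(X)$, and let $0<|\hat\tau-\tau|=\varepsilon\le\varepsilon_0$. Then every interval of length $2$ inside $[C\log^2(1/\varepsilon),\,\varepsilon^{-1/2}]$ contains an $r$ for which*

$$X\equiv r,\qquad u\equiv-r/\lambda(5r)\tag{8}$$

*is an equilibrium of (1)–(7).*

*(b) For $k\ge1$, take the plant $\zeta^{(k+1)}=\zeta+q$ with state $X=(\zeta,\dot\zeta,\dots,\zeta^{(k)})$, and*

$$\lambda(R)=2-\tanh R_2,\qquad \hat\lambda=\lambda+\varepsilon,\qquad \hat\tau=\tau=D=4(k+3).$$

*For every stabilizing law $\kappa=KX$ and all sufficiently small $\varepsilon>0$, the closed loop has a nonzero equilibrium with $N\le6\,(2\log(1/\varepsilon))^{k+1}$.*

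Example (a), with $\kappa=-2X$, falls under case (i). Example (b) falls under case (ii) with $HR=R_2$. The exponents $2$ and $k+1$ are therefore optimal for their classes.

### 2.2 Sensitivity of the predictor

Below, $C$ denotes constants independent of the state and of the speed model.

**Lemma 1 (Well-posedness).** *Let Assumptions 1 and 2 hold, and let $f$ be globally Lipschitz with $f(0,0)=0$. Then (4)–(6) has a unique solution, and so does (1)–(3) for constant $U$. Under Assumptions 1–3, the closed loop has a unique global solution, and $N(t)\le C_0e^{C_0t}N(0)$ with $C_0$ independent of the model.*

Fix a time $t_0$. Let $\vartheta(s)$ be the time at which the actuator has actually moved a distance $s$ since $t_0$. For $s\in[0,D]$, put

$$\mu(s)=\vartheta'(s)=1/\Lambda(\vartheta(s)),\qquad Y(s)=X(\vartheta(s)),\qquad v(s)=u(0,\vartheta(s)).$$

Integration along characteristics shows that $(Y,v)$ solves (4)–(5) at time $t_0$, with $\mu$ in place of $\hat\mu$. Both $\mu$ and $\hat\mu$ take values in $[1/(2\bar\lambda),2/\underline\lambda]$.

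**Lemma 2 (One transit).** *Under Assumptions 1–3,*

$$|Y|+|v|+|p_1|+|p_2|\le CN(t_0),\qquad \sup|u(\cdot,t_0)|\le C\sup|v|,\tag{9}$$

$$|Y|+|p_1|+\|p_2\|_{L^1}\le C\big(|X(t_0)|+\|u(\cdot,t_0)\|_{L^1}\big),\tag{10}$$

$$|Y(s)-p_1(s)|+|v(s)-p_2(s)|\le CN(t_0)\int_0^s|\mu-\hat\mu|.\tag{11}$$

*If $g=0$, then also*

$$|v(s)-p_2(s)|\le CN(t_0)\sup_{[0,s]}|\vartheta-\sigma|.\tag{12}$$

**Lemma 3 (Error of the predicted speed).** *In each case of Theorem 1, if $N(t_0)\le r$ and $r\ge1$, then*

$$\sup_{[0,D]}|\mu-\hat\mu|\le\delta(r):=C_1\varepsilon\exp\big(C_1r^{1/\alpha}\big),$$

*where $C_1$ is independent of the state and of the model.*

**Interpretation of the exponent.** Suppose that the actuator carries a density of size $r$. A position error $\eta$ changes the delivered mass, and hence $X$, by about $r\eta$. The window integrates this error once, and the position integrates the resulting speed error again. This suggests $\ddot\eta\approx r\eta$, with amplification $e^{C\sqrt r}$ over one transit. Lemma 3 and Lemma 4 below give the rigorous upper and lower bounds.

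**Proof of Theorem 1.** Let $t_0>0$ and $N(t_0)\le r$, with $r\ge1$. Since $u(D,t_0)=\mu(0)U(t_0)$, equations (5) and (7) give

$$p_2(D)=\hat\mu(D)\kappa(p_1(D))+E(D,0)\,u(D,t_0)\big(1-\hat\mu(0)/\mu(0)\big).$$

At the arrival time $t_1=\vartheta(D)$ we have $q(t_1)=v(D)/\mu(D)$ and $X(t_1)=Y(D)$. Lemmas 2 and 3 therefore yield

$$|q(t_1)-\kappa(X(t_1))|\le C\delta(r)N(t_0).\tag{13}$$

Every $t_1>\bar T$ is the arrival time for some $t_0\in(0,t_1)$.

Take $T_*>\bar T+2\tau$ and put $C_*=C_0e^{C_0(T_*+\bar T)}$. If $C_*N(0)\le r$, Lemma 1 gives $N\le C_*N(0)\le r$ on $[0,T_*+\bar T]$. Apply Assumption 3 from time $\bar T$ and use (13). This gives

$$|X(t)|+|q(t)|\le C\big(e^{-\gamma_0t}+C_*\delta(r)\big)N(0),\qquad \bar T<t\le T_*+\bar T,$$

with $C$ independent of $T_*$. The second inequality in (9) bounds $u(\cdot,T_*)$ by the outflux during $[T_*,T_*+\bar T]$. Hence

$$N(T_*)\le C\big(e^{-\gamma_0T_*}+C_*\delta(r)\big)N(0).$$

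Fix $T_*$ so that $Ce^{-\gamma_0T_*}\le1/4$. Choose $r=\big(\log(1/\varepsilon)/(2C_1)\big)^\alpha$, so that $\delta(r)=C_1\sqrt\varepsilon$. For small $\varepsilon$, we obtain $N(T_*)\le N(0)/2$ whenever $N(0)\le r/C_*$. The closed loop is time-invariant, so this step can be repeated. The theorem follows with $M=2C_*$ and $\gamma=(\log2)/T_*$. ∎

## 3 Equilibria created by exact compensation

### 3.1 A scalar plant with a window error

At the state (8), the predictor will reduce to a pendulum equation started very near a saddle. Define

$$F(z)=\frac{1-\cos z+\sin z}{\sqrt2}=\frac1{\sqrt2}+\sin\Big(z-\frac\pi4\Big).$$

**Lemma 4 (Escape from the saddle).** *There are $C_2,\rho_0>0$ with the following property. If $\rho\ge\rho_0$ and*

$$\ddot z=\dot z+\rho F(z),\qquad \dot z(0)=0,\qquad e^{-\sqrt\rho/C_2}\le|z(0)|\le\rho^{-1/2},\tag{14}$$

*then $\dot z(t)\ge3\rho/2$ for all $t\in[4/3,4]$.*

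The conclusion holds for both signs of $z(0)$, which lets us treat both signs of $\hat\tau-\tau$.

**Proof of Theorem 2(a).** The state (8) is stationary exactly when $U=-r$. At this state, (7) returns

$$U_r=\frac{\lambda(\hat\tau r)}{\lambda(p_3(D))}\,\kappa(p_1(D)).\tag{15}$$

Start the prediction at time $0$, and let $y(t)$ be the predicted window integral. The predicted transit time $\hat T=\sigma(D)$ lies in $[4/3,4]$, so $\hat T<\hat\tau$. On $[0,\hat T]$ we therefore have $\dot y=\hat X-r$ and

$$\ddot y=\dot y+\rho\,(\sin5r-\sin y),\qquad \rho=\frac r{\lambda(5r)},\qquad y(0)=\hat\tau r,\quad \dot y(0)=0.$$

The time $\hat T$ is determined by $\int_0^{\hat T}\lambda(y)\,dt=4$. It follows that $U_r$ is continuous in $r$.

Every interval of length $2$ contains points $r_\pm$ with $5r_\pm\equiv\pi\mp\pi/4\pmod{2\pi}$. At $r=r_\pm$, the function $z=\pm(y-5r)$ solves the differential equation in (14), with

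$$|z(0)|=\varepsilon r,\qquad \rho=\frac r{2\pm1/\sqrt2},\qquad p_1(D)=r\pm\dot z(\hat T).$$

Suppose that $3C_2^2\log^2(1/\varepsilon)\le r\le\varepsilon^{-1/2}$ and that $\varepsilon$ is small. Since $r/3\le\rho\le r$, we have $\rho\ge\rho_0$ and

$$e^{-\sqrt\rho/C_2}\le\varepsilon\le\varepsilon r\le1/r\le\rho^{-1/2}.$$

Thus Lemma 4 applies. Global asymptotic stability of the scalar nominal loop forces $X(X+\kappa(X))<0$ for $X\ne0$.

- At $r_-$ we have $3\rho/2>r$, so $p_1(D)<0$. Hence $\kappa(p_1(D))>0$ and $U_r>0$.
- At $r_+$ we have $p_1(D)\ge3r/2$, so $\kappa(p_1(D))<-3r/2$. Also $\lambda(\hat\tau r)\ge2$, because $\varepsilon r$ is small. Since $\lambda\le3$, (15) gives $U_r<-r$.

By the intermediate value theorem, $U_r=-r$ for some $r$ between $r_-$ and $r_+$. None of the constants depends on $\kappa$. ∎

### 3.2 A monotone speed law and arbitrary relative degree

**Proof of Theorem 2(b).** Put $n=k+1$. The state $X\equiv(r,0,\dots,0)$, $u\equiv-r/2$ has speed $2$ and is stationary exactly when $U=-r$. The nominal characteristic polynomial is Hurwitz, so its coefficients are positive. This gives $K_1<-1$ and $K_i<0$ for all $i$.

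The predicted transit time satisfies $k+3\le\hat T\le\tau$. Put $z=r-\hat X_1$. On $[0,\hat T]$, the second component of the predicted window integral equals $-z$. Consequently,

$$z^{(n)}=z+\frac r2(\tanh z+\varepsilon),\qquad z(0)=\dots=z^{(n-1)}(0)=0.\tag{16}$$

The functions $z,\dots,z^{(n-1)}$ are nonnegative and increasing. The control

$$U_r=\frac{2+\varepsilon}{2+\varepsilon+\tanh z(\hat T)}\;K\big(r-z,-\dot z,\dots,-z^{(k)}\big)^{\!\top}\Big|_{t=\hat T}$$

is continuous in $r$. For $r=1$ it tends to $K_1<-1$ as $\varepsilon\to0$.

Now take $r=4(2\log(1/\varepsilon))^n$. As long as $z\le1$, we have $\tanh z\ge z/2$, so $(z+\varepsilon)^{(n)}\ge\frac r4(z+\varepsilon)$. If $z(1)<1$, repeated integration gives

$$2>\varepsilon\sum_{j\ge0}\frac{a^{jn}}{(jn)!},\qquad a=(r/4)^{1/n}=2\log(1/\varepsilon).$$

The sum equals $\frac1n\sum_{\omega^n=1}e^{\omega a}$, which is at least $e^a/(2n)$ for large $a$. This is a contradiction for small $\varepsilon$.

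Thus $z(1)\ge1$, and (16) gives $z^{(n)}\ge r/3$ from time $1$ onward. Since $\hat T-1\ge n+1$,

$$z(\hat T)\ge\frac r3\,\frac{(n+1)^n}{n!}\ge r.$$

Every component of $p_1(D)$ is then nonpositive, so $U_r\ge0$. Hence $U_r+r$ vanishes somewhere in $[1,4(2\log(1/\varepsilon))^n]$. The corresponding equilibrium has $N=3r/2$. ∎

## 4 A power-law radius by batch release

The amplification in Section 3 comes from material spread along the whole actuator. We now concentrate the input in a bounded number of narrow batches. Pausing between control actions is familiar from act-and-wait control [13]. The estimate below is suggested by the theory of Krein strings [14], in which the singular part of the mass does not contribute to the leading square-root asymptotics.

Let $f=AX+Bq$ with $(A,B)$ stabilizable, and let $g=c=0$. Take the solution $P>0$ of $A^\top P+PA-PBB^\top P=-I$, and put $\chi=\bar\lambda/\underline\lambda$ and $K=-\chi B^\top P$. For a period $b\in(0,1]$, compute (4)–(6) at the times $t_j=jb$ and set

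$$m_j=bKp_1(D),\qquad b_j=\frac b{1+|m_j|},\qquad U(t)=\begin{cases}m_j/b_j,&t_j<t\le t_j+b_j,\\0,&t_j+b_j<t\le t_{j+1}.\end{cases}\tag{17}$$

This controller uses the same model and measurements as (7).

**Theorem 3 (Batch release).** *Let Assumption 1 hold, let $f=AX+Bq$ with $(A,B)$ stabilizable, and let $g=c=0$. There are $b,\beta,c_0,\varepsilon_0,M,\gamma>0$ such that, for every model with $0<\varepsilon\le\varepsilon_0$, the controller (17) gives*

$$N(0)\le c_0\varepsilon^{-\beta}\quad\Longrightarrow\quad N(t)\le Me^{-\gamma t}\big(N(0)+N(0)^2\big)\ \text{ for all }t\ge0.$$

Let $N_1$ be defined like $N$, with the $L^1$ norm of $u$ in place of its supremum.

**Lemma 5 (Sensitivity with batches).** *In the setting of Theorem 3, let $N_1(t_0)\le r$ with $r\ge1$. Suppose that $u(\cdot,t_0)$ vanishes almost everywhere outside at most $J$ nonoverlapping intervals, each of which satisfies $(\text{length})\cdot\int|u|\,dx\le\bar\lambda$. Then*

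$$|Y(D)-p_1(D)|\le C_J\,\varepsilon r^{J+1}N_1(t_0).$$

**Proof of Theorem 3.** The input is piecewise constant, so Lemma 1 gives a unique global solution. The mass balance $\frac d{dt}\|u\|_{L^1}=|U|-|q|$ and (10) give $N_1(t)\le Ce^{Ct}N_1(0)$.

Let $a_j$ be the arrival time of the characteristic entering at $t_j$, and put $X_j=X(a_j)$ and $h_j=a_{j+1}-a_j$. Then $b/\chi\le h_j\le\chi b$. On $(a_j,a_{j+1})$, the outflux has one sign and integral $m_j$. Writing $m_j=b(KX_j+\omega_j)$, we obtain

$$X_{j+1}=(I+h_jA+bBK)X_j+O\big(b^2|X_j|+b|\omega_j|\big),$$

with a constant independent of $b$. The Riccati equation gives

$$(h_jA+bBK)^\top P+P(h_jA+bBK)=-h_jI-(2\chi b-h_j)PBB^\top P\le-\frac b\chi I.$$

We can therefore fix $b$ so small that, in the norm $|X|_P=(X^\top PX)^{1/2}$,

$$|X_{j+1}|_P\le e^{-\gamma_1b}|X_j|_P+C|\omega_j|\tag{18}$$

for some $\gamma_1>0$.

At a time $t_j\ge\bar T$, the actuator contains at most $J=\lceil\bar T/b\rceil+1$ batches. Batch $i$ has mass at most $|m_i|$ and length at most $\bar\lambda b_i$. Lemma 5 applies and gives $|\omega_j|\le C\varepsilon r^{J+1}N_1(t_j)$ whenever $N_1(t_j)\le r$.

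Let $T_*$ be a large multiple of $b$, and let $C_*$ be the factor in the growth bound for $N_1$ on $[0,T_*]$. The quantity $N_1(T_*)$ is at most a constant times the largest $|X_j|+|m_j|$ with $T_*-2\tau-\bar T-b\le t_j\le T_*$. If $C_*N_1(0)\le r$, iterating (18) from $j=\lceil\bar T/b\rceil$ yields

$$N_1(T_*)\le C\big(e^{-\gamma_1T_*}+C_*\varepsilon r^{J+1}\big)N_1(0),$$

with $C$ independent of $T_*$.

Take $\beta=1/(J+2)$ and $r=\varepsilon^{-\beta}$, so that $\varepsilon r^{J+1}=\varepsilon^\beta$. Choosing first $T_*$ large and then $\varepsilon$ small makes the factor at most $1/2$. Repetition gives $N_1(t)\le Ce^{-\gamma t}N_1(0)$.

Finally, $N_1(0)\le CN(0)$, the initial content has left after time $\bar T$, and batch $j$ has density at most $|m_j|(1+|m_j|)/(b\underline\lambda)$. These facts give the bound on $N$. ∎

## 5 Conclusion

For linear plants under Assumptions 1–3, a speed-model error $\varepsilon$ reduces the global theorem of [1] to stability on a ball whose worst-case radius has order exactly $\log^2(1/\varepsilon)$. Without recirculation, relative degree $k$ changes the exponent to $k+1$. Without source terms, batch release restores a power law, at the cost of a quadratic term in the transient bound.

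Two questions remain open. For the nonlinear plants of Assumption 3, our results only place the worst-case exponent between $3/2$ and $2$. We also do not know whether a power-law radius is always attainable with recirculation, which spreads each batch back along the actuator.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 2

The kernel $E$ is bounded above and away from zero, and $f$ and $g$ grow at most linearly. Gronwall's inequality, applied to (5) and then to (4), gives the first bound in (9). Applying it to $\int_0^s|p_2|$ and $\int_0^s|v|$ instead gives (10). Solving the equation for $v$ for $u(x,t_0)$ gives the second bound in (9).

At $(s,y)$, the kernels built from $\mu$ and $\hat\mu$ differ by at most $C\int_0^s|\mu-\hat\mu|$. Moreover,

$$|\mu f(Y,v/\mu)-\hat\mu f(p_1,p_2/\hat\mu)|\le C\big(|Y-p_1|+|v-p_2|+N(t_0)|\mu-\hat\mu|\big).$$

Subtracting the two sets of equations and applying Gronwall's inequality gives (11).

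If $g=0$, only the first term of (5) remains. The exponents of the two kernels differ by

$$\int_0^sc(s-z)(\mu-\hat\mu)(z)\,dz=c(0)(\vartheta-\sigma)(s)+\int_0^sc'(s-z)(\vartheta-\sigma)(z)\,dz,$$

which proves (12). ∎

### A.2 Proof of Lemma 3

Take $t_0=0$. Let $\xi=\vartheta^{-1}$ and $\hat\xi=\sigma^{-1}$ be the true and predicted distances travelled, and let $\hat\Lambda=d\hat\xi/dt$. For $t\le T:=\min\{\vartheta(D),\sigma(D)\}$, define

$$d(t)=\max_{[0,t]}|\Lambda-\hat\Lambda|,\qquad Z(t)=\int_0^t(X-\hat X),\qquad s_*(t)=\min\{\xi(t),\hat\xi(t)\}.$$

Set $Z=0$ at negative times. Let $\mathcal I$ denote integration from $0$ to $t$, so that $|\xi-\hat\xi|\le\mathcal Id$.

**Comparison at equal positions.** At $s=s_*(t)$, one of $\vartheta(s),\sigma(s)$ equals $t$ and the other is no later. The lower speed bounds give

$$|\vartheta(s)-\sigma(s)|\le C\,\mathcal Id(t).\tag{19}$$

By (9), $|\dot R|\le Cr$, so $\Lambda$ is $Cr$-Lipschitz. Comparing $\Lambda(\vartheta(s))$ with $\Lambda(\sigma(s))$, and the latter with $\hat\Lambda(\sigma(s))$, we get

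$$|\mu-\hat\mu|(s_*(t))\le C\big(d+r\,\mathcal Id\big)(t).\tag{20}$$

The function $s_*$ is increasing and Lipschitz. Hence (11) gives

$$\big(|Y-p_1|+|v-p_2|\big)(s_*(t))\le C\big(r\,\mathcal I+r^2\mathcal I^2\big)d(t).\tag{21}$$

**Comparison at equal times.** Replacing $(\hat\lambda,\hat\tau)$ by $(\lambda,\tau)$ in the formula for $\hat\Lambda$ changes it by at most $C\varepsilon r$. The integrals of $X$ and $\hat X$ over $[t-\tau,t]$ differ by $Z(t)-Z(t-\tau)$. Therefore

$$d(t)\le C\varepsilon r+C\sup_{[0,t]}|HZ|,\tag{22}$$

where $H$ is the identity in cases (i) and (iii).

**Case (iii).** Both $Y$ and $p_1$ are $Cr$-Lipschitz. So (21) and $|\xi-\hat\xi|\le\mathcal Id$ give $|X-\hat X|\le C(r\,\mathcal I+r^2\mathcal I^2)d$. By (22),

$$d\le C\varepsilon r+C\big(r\,\mathcal I^2+r^2\mathcal I^3\big)d.\tag{23}$$

**Case (i).** The plant input is a flux, so the error in its time integral is

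$$w(t)=\int_0^{\xi(t)}v\,ds-\int_0^{\hat\xi(t)}p_2\,ds.$$

Integrating the plant equation gives $\dot Z=AZ+Bw$, that is,

$$Z(t)=\int_0^te^{A(t-\theta)}Bw(\theta)\,d\theta.\tag{24}$$

Splitting the integrals in $w$ at $s_*$ gives

$$|w|\le Cr\,\mathcal Id+\int_0^{s_*}|v-p_2|\,ds.\tag{25}$$

By (21) and $\mathcal I^2d\le\bar T\,\mathcal Id$, we get $|w|\le C(r\,\mathcal I+r^2\mathcal I^3)d$. Then (22) and (24) yield

$$d\le C\varepsilon r+C\big(r\,\mathcal I^2+r^2\mathcal I^4\big)d.\tag{26}$$

**Case (ii).** Now (12), (19) and (25) give $|w|\le Cr\,\mathcal Id$. The condition on $H$ gives $|He^{At}B|\le Ct^{k-1}$ on $[0,\bar T]$. Hence

$$d\le C\varepsilon r+Cr\,\mathcal I^{k+1}d.\tag{27}$$

**Solving the inequalities.** In the norm $\sup_te^{-\nu t}|d(t)|$, the operator $\mathcal I$ has norm at most $1/\nu$. Take $\nu=C'r^{1/\alpha}$ with $C'$ large. The operator on the right of (23), (26) or (27), as appropriate, then has norm at most $1/2$. Thus $d(T)\le C\varepsilon re^{\nu\bar T}$, and (20) bounds $|\mu-\hat\mu|$ on $[0,s_*(T)]$.

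The remaining interval $[s_*(T),D]$ has length at most $Cd(T)$. Both window integrals are $Cr$-Lipschitz in $s$, and $\hat\lambda$ is within $\varepsilon$ of the Lipschitz function $\lambda$. So $\mu$ and $\hat\mu$ change there by at most $Cr\,d(T)+C\varepsilon$. Absorbing the powers of $r$ into the exponential completes the proof. ∎

### A.3 Proof of Lemma 4

Put $\nu=\rho^{-1/2}$ and $\eta=|z(0)|\le\nu$. Let primes denote derivatives in the fast time $\theta=t/\nu$, so that $z''=\nu z'+F(z)$. Define

$$W(z)=\int_0^zF=\frac{z-\sin z+1-\cos z}{\sqrt2},\qquad \mathcal E=\tfrac12z'^2-W(z).$$

For $0<|z|\le1$ we have $F(z)/z\ge1/5$ and $z^2/10\le W(z)\le z^2$. For $z\ge1$ we have $W(z)\ge z/3$. Since $\mathcal E'=\nu z'^2$, the energy is nondecreasing, and $\mathcal E\ge-\nu^2$ throughout.

**Leaving the saddle.** Until $|z|$ first reaches $1$, it increases and satisfies $|z|''\ge|z|/5$. Thus $|z|\ge\eta\cosh(\theta/\sqrt5)$, and $|z|$ reaches $1$ within fast time $C\log(1/\eta)$.

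**The return swing.** Suppose that $z(0)<0$. During the preceding stage, $d\mathcal E/d|z|=\nu\sqrt{2(\mathcal E+W)}$. So $\mathcal E=O(\nu)$ on arrival at $z=-1$.

The function $W$ has a simple zero $z_*\in(-\pi,-\pi/2)$ and is positive on $(z_*,0)$. For $\nu=0$, the zero-energy orbit leaving $-1$ to the left therefore turns at $z_*$ and recrosses $-1$ transversally after a finite time.

By continuous dependence, for small $\nu$ our orbit also recrosses $-1$ with $z'>0$, within a bounded fast time. During this swing it gains the energy $\nu\int z'^2\,d\theta\ge c_1\nu$, where $c_1>0$ is an absolute constant. Hence $\mathcal E\ge c_1\nu-\nu^2\ge\nu^2$ afterwards.

On $[-1,1]$ we now have $z'^2\ge2\nu^2+z^2/5$. The orbit crosses this interval within fast time $C\log(1/\nu)\le C\log(1/\eta)$.

**Acceleration.** For either sign of $z(0)$, there is thus a time $t_1\le C\nu\log(1/\eta)$ with $z(t_1)=1$ and $\dot z(t_1)>0$. Choose $C_2$ so large that $t_1\le1/6$. From then on, $z'^2/2\ge z/3-\nu^2\ge z/4$. So $\dot z\ge\sqrt{\rho z/2}$, and integration gives

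$$\dot z(t)\ge\rho(t-t_1)/4.\tag{28}$$

Variation of constants in (14) gives

$$\frac{\dot z(t)}\rho\ge\frac{e^{t-t_1}-1}{\sqrt2}+\int_{t_1}^te^{t-s}\sin\big(z(s)-\tfrac\pi4\big)\,ds.$$

We claim that the integral is $O(\nu)$, uniformly for $t\in[4/3,4]$. The part over $[t_1,t_1+\nu]$ is bounded directly. On the rest, (14) and (28) give

$$\frac1{\dot z}\le4\nu,\qquad \frac{|\ddot z|}{\dot z^2}\le4\nu+\frac{32}{\rho(s-t_1)^2},$$

and one integration by parts proves the claim.

Finally, $t-t_1\ge7/6$ and $(e^{7/6}-1)/\sqrt2>1.56$. The lemma follows for large $\rho_0$. ∎

### A.4 Proof of Lemma 5

Take $t_0=0$ and use the notation of A.2. Here $v=p_2=u(\cdot,0)$. By (10), $|X|$ and $|\hat X|$ are at most $Cr$, so (22) and (24) remain valid.

Put $e(s)=|\vartheta(s)-\sigma(s)|$ and $t_*(s)=\min\{\vartheta(s),\sigma(s)\}$. The lower speed bounds give $e(s)\le C\,\mathcal Id(t_*(s))$. A point $y$ lies between $\xi(t)$ and $\hat\xi(t)$ for a total time of at most $e(y)$. By Fubini's theorem,

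$$\int_0^{t_*(s)}|w|\,dt\le\int_0^s|v(y)|\,e(y)\,dy.$$

Define $G(s)=\varepsilon r+\int_0^s|v|e$ and $\Theta(s)=\int_0^sG$. Then $d(t_*(s))\le CG(s)$. Since $t_*$ is increasing and Lipschitz,

$$e\le C\Theta,\qquad \Theta'=G,\qquad G'\le C|v|\Theta.$$

Across a gap between batches, $G+\Theta$ grows by a factor of at most $1+D$. On a batch with $\int|v|=m\le r$, the function $\Psi=G+(1+m)\Theta$ satisfies

$$\Psi'\le\Big(\frac{C|v|}{1+m}+1+m\Big)\Psi.$$

By the hypothesis on length and mass, the coefficient has integral at most $C+D+\bar\lambda$ over the batch. So $G+\Theta$ grows there by a factor of at most $Cr$.

Initially $G+\Theta=\varepsilon r$, and hence $\sup e\le C_J\varepsilon r^{J+1}$. The lemma follows by comparing

$$Y(D)=e^{A\vartheta(D)}X(0)+\int_0^De^{A(\vartheta(D)-\vartheta(s))}Bv(s)\,ds$$

with the same formula for $p_1(D)$, in which $\sigma$ replaces $\vartheta$. ∎

## Appendix B. Well-posedness: proof of Lemma 1

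Use the distance travelled $s$ as the independent variable. Prescribe a measurable $\mu$ with values in $[1/(2\bar\lambda),2/\underline\lambda]$ and a bounded inlet density $V$. Consider

$$\vartheta'=\mu,\qquad Y'=\mu f(Y,v/\mu),\qquad \partial_su=\partial_xu+\mu\,[g(x,v)+c(x)u],$$

with $v=u(0,\cdot)$ and $u(D,\cdot)=V$. Along characteristics these are globally Lipschitz Volterra equations, so they have a unique solution.

Put $Q(t)=\int_0^tX$, so that $Q(\vartheta(s))=\int_0^s\mu Y$. Define

$$\Sigma(s)=\big(Y(s),\ u(\cdot,s),\ Q(\vartheta(s)+\cdot)-Q(\vartheta(s))\big)\in\mathbb R^n\times L^1(0,D)\times C[-2\tau,0].$$

Take two solutions whose initial data and inlet densities are bounded by $L$ in the supremum norm. For $s\le D$,

$$\|\Sigma_1(s)-\Sigma_2(s)\|\le C_L\Big(\|\Sigma_1(0)-\Sigma_2(0)\|+\int_0^s\big(|\mu_1-\mu_2|+|V_1-V_2|\big)\Big).\tag{29}$$

Indeed, Gronwall's inequality gives this bound for the differences of $Y$, $u$, $\vartheta$ and $Q\circ\vartheta$. The bound for the third component follows because $Q_1$ and $Q_2$ are $C_L$-Lipschitz.

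**The predictor.** Both window integrals are bounded linear functions of $\Sigma$. The predictor is therefore a fixed-point problem for $\hat\mu$, in which we may take $V=0$. By (29), Picard iteration converges on $[0,D]$ to a unique solution. For bounded data, this solution depends on $\Sigma(0)$ in a Lipschitz way. Under Assumption 3 the same holds for the control (7), and (10) gives $|U|\le C(|X|+\|u\|_{L^1})$.

**The closed loop.** The closed loop is the fixed-point problem $\mu=1/\lambda(R)$, $V=U/\lambda(R)$, whose right-hand sides are functions of $\Sigma(s)$. If $|V|\le L$ on $[0,S]$ with $S\le D$, the next iterate satisfies $|V|\le C_3(N(0)+SL)$.

Choose $S=\min\{D,1/(2C_3)\}$ and $L=2C_3N(0)$. The iteration then preserves this bound, and by (29) it converges to a unique solution on $[0,S]$. The step $S$ is independent of the data, and $N$ grows by at most a fixed factor during each step. This proves global existence and the exponential bound. For constant $U$ the same iteration applies, with $|V|\le|U|/\underline\lambda$. ∎
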